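# Convex coordinates for conic inequalities: Sharp constants under the weak γ-condition and the weak-Smale condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F\ge_C0$ be a conic inequality on a real normed space $X$ of finite dimension $n\ge3$. We ask how nonlinear a change of variables must be in order to make $F$ concave with respect to $C$, on a ball whose radius depends only on $X$ and on the constant $\gamma$ of the extended Smale α-theory. Nonlinearity is measured by the Lipschitz constant of the derivative of the normalized change of variables, divided by $2\gamma$. For $C^2$-functions satisfying the weak γ-condition, the worst-case constant equals $2n-1$ if $X$ is Euclidean. For a general norm it lies between $nD^2$ and $nD^2+n+1$, where $D$ is the Banach–Mazur distance from $X$ to Euclidean space. For analytic functions satisfying the weak-Smale condition it lies between $n/(88\ln 2n)$ and $n$ for every norm, and it equals $n$ for $\ell_1^n$ and $\ell_\infty^n$. The main tool is an affine selection theorem for convex processes.

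*Keywords:* Conic inequality; Convex process; Affine selection; The weak γ-condition; The extended Smale α-theory

## 1. Introduction

This paper concerns changes of variables in the problem
$$F(x)\ge_C0. \tag{1.1}$$
Here $F$ is a continuously differentiable function from an open subset of a real Banach space $X$ to a real Banach space $Y$, $C\subseteq Y$ is a closed convex cone, and $y_1\ge_Cy_2$ means $y_1-y_2\in C$.

For an equation with $F'(x_0)$ invertible, Smale's α-theory [10] controls Newton's method through
$$\gamma(F,x_0):=\sup_{k\ge2}\Big\|\frac{F'(x_0)^{-1}F^{(k)}(x_0)}{k!}\Big\|^{\frac1{k-1}};$$
see [12,13] for its sharp form. Robinson [7] extended Newton's method to (1.1) by taking least-norm solutions of the linearized inequalities, and Li and Ng [6] developed an α-theory for this method (see also [2]). To recall their hypotheses, put
$$A:=F'(x_0),\qquad T^{-1}y:=\{d\in X:\ Ad\ge_Cy\},\qquad \|T^{-1}y\|:=\inf\{\|d\|:\ d\in T^{-1}y\},$$
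and let $\|T^{-1}F^{(k)}(x)\|$ be the supremum of $\|T^{-1}(F^{(k)}(x)(z_1,\dots,z_k))\|$ over $\|z_i\|\le1$. Let $\gamma>0$, and let $F$ be defined on the open ball $\mathbf B(x_0,1/\gamma)$. The *weak γ-condition* for a $C^2$-function is
$$\|T^{-1}F''(x)\|\le\frac{2\gamma}{(1-\gamma\|x-x_0\|)^3}\quad\text{for each }x\in\mathbf B(x_0,1/\gamma). \tag{1.2}$$
The *weak-Smale condition* for an analytic function, with constant $\gamma$, is
$$\gamma_{(F,C)}(x_0):=\sup_{k\ge2}\Big\|\frac{T^{-1}F^{(k)}(x_0)}{k!}\Big\|^{\frac1{k-1}}\le\gamma. \tag{1.3}$$
Under either condition, the convergence criteria of [6] have the same constants as those for equations.

For equations, $\gamma$ also has a geometric meaning. The function $F$ is affine in the coordinates $\Psi:=A^{-1}(F-F(x_0))$, and $\gamma(\Psi,x_0)=\gamma(F,x_0)$. So $\gamma$ measures how much the coordinates must be bent to make the problem linear. For an inequality the natural aim is to make the problem convex, and we ask whether the constant in (1.2) or (1.3) still measures the bending that is needed.

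Call a function $G$ on a convex set *$C$-concave* if $G(tz+(1-t)z')\ge_CtG(z)+(1-t)G(z')$ for all $z,z'$ and $t\in[0,1]$. For $C=\{0\}$ this means that $G$ is affine.

**Definition 1.1.** A *convexifying chart* for $(F,C)$ at $x_0$ is a $C^1$-diffeomorphism $\Psi$ from an open neighborhood $U$ of $x_0$ onto a convex open subset of $X$ such that $\Psi(x_0)=0$, $\Psi'(x_0)=\mathbf I$, and $F\circ\Psi^{-1}$ is $C$-concave.

In such a chart all the sets $\{x\in U:\ F(x)\ge_Cy\}$, $y\in Y$, become convex. We are interested in charts with
$$U\supseteq\mathbf B(x_0,\rho/\gamma)\qquad\text{and}\qquad\operatorname{Lip}(\Psi')\le2\kappa\gamma, \tag{1.4}$$
where Lip denotes the Lipschitz constant.

**Definition 1.2.** The constant $\kappa_{\rm s}(X)$ is the infimum of the numbers $\kappa$ with the following property: there is $\rho>0$ such that, for all $Y$, $C$, $\gamma$ and all $C^2$-functions $F$ satisfying (1.2), some convexifying chart satisfies (1.4). The constant $\kappa_{\rm a}(X)$ is defined in the same way, using analytic functions satisfying (1.3).

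If only nonsingular equations were allowed, both constants would be $1$. From now on we assume that
$$3\le n:=\dim X<+\infty .$$
No restriction is placed on $Y$ or $C$. Let $D$ be the Banach–Mazur distance from $X$ to $\ell_2^n$, that is, the least number for which there is a quadratic form $q$ with
$$\|u\|^2\le q(u)\le D^2\|u\|^2\quad\text{for each }u\in X. \tag{1.5}$$
It is well known that $1\le D\le\sqrt n$, and that $D=\sqrt n$ for $\ell_1^n$ and $\ell_\infty^n$. Put $\nu:=n-1$ if $X$ is Euclidean and $\nu:=n+1$ otherwise. The two main theorems treat the two hypotheses of [6].

**Theorem 1.1.** (i) *Let $F$ be $C^2$ on $\mathbf B(x_0,1/\gamma)$ and satisfy (1.2), and let $0<\epsilon\le1$. Then $(F,C)$ has a convexifying chart satisfying (1.4) with*
$$\kappa=(1+\epsilon)(nD^2+\nu),\qquad \rho=\frac{\epsilon}{280\,nD^4}.$$

(ii) *If $X$ is Euclidean, then $\kappa_{\rm s}(X)=2n-1$. In general,*
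$$nD^2\le\kappa_{\rm s}(X)\le nD^2+n+1 .$$
*The lower bounds hold already for finite systems of scalar $C^\infty$-inequalities.*

**Theorem 1.2.** (i) *Let $F$ be analytic on $\mathbf B(x_0,1/\gamma)$ and satisfy (1.3), and let $0<\epsilon\le1$. Then $(F,C)$ has an analytic convexifying chart satisfying $\gamma(\Psi,x_0)\le\kappa\gamma$ and (1.4) with*
$$\kappa=(1+\epsilon)n,\qquad \rho=\frac{\epsilon}{128\,n^2D^2}.$$

(ii) *One has*
$$\max\Big\{D^2,\ \frac{n}{88\ln 2n}\Big\}\le\kappa_{\rm a}(X)\le n .$$
*In particular, $\kappa_{\rm a}(\ell_1^n)=\kappa_{\rm a}(\ell_\infty^n)=n$. The lower bounds hold already for finite systems of scalar quadratic inequalities, however small the domain of the chart may be.*

Thus the two hypotheses, which give the same convergence criteria, have different geometric strength: $\kappa_{\rm a}(X)<\kappa_{\rm s}(X)$ for every $X$ considered here. For the maximum norm the first constant is $n$ and the second is at least $n^2$. The logarithmic gap in Theorem 1.2(ii) remains open, in particular for Euclidean $X$, and the radii $\rho$ are not claimed to be optimal.

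As an application, one square system converts all small solutions of the linearized inequalities into exact solutions, by the classical Newton method.

**Corollary 1.1.** *Let $F$ be analytic on $\mathbf B(x_0,1/\gamma)$ and satisfy (1.3). Then there is an analytic map $\Psi:\mathbf B(x_0,1/\gamma)\to X$, with $\Psi(x_0)=0$, $\Psi'(x_0)=\mathbf I$ and $\gamma(\Psi,x_0)\le4nD^2\gamma$, that has the following property. Whenever $y\in Y$ and $d\in X$ satisfy*
$$F(x_0)+Ad\ge_Cy\qquad\text{and}\qquad\gamma\|d\|\le\frac1{200\,nD^4},$$
*the point $x_0$ is an approximate zero of $\Psi-d$ in Smale's sense, and the limit $x^*$ of the Newton sequence satisfies $F(x^*)\ge_Cy$.*

The closest earlier work is as follows. Robinson [8] straightened feasible sets under a nondegeneracy condition, which is not assumed here. Adding a quadratic to obtain convexity is classical; see Rockafellar [9]. Lewis, Nicolae and Tian [5] construct almost straight feasible paths under a constraint qualification, by eliminating the implicit equations and then bending segments in an interior direction. These ideas also lie behind our charts, and we claim no novelty for the bare existence of a chart near $x_0$. However, an interior direction gives estimates that deteriorate as the cone becomes thin, and $\gamma$ does not control thinness. The contribution here consists of estimates that are uniform over all cones, together with the lower bounds.

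The uniformity comes from Proposition 2.1, an affine selection theorem whose constants depend only on the dimension of the target. Wąsowicz [14] discusses local affine selections of convex multifunctions on finite-dimensional domains, and shows that they may fail to exist on infinite-dimensional ones. In Proposition 2.1 the dimension of the domain is arbitrary.

Section 2 contains the selection theorem and two lemmas on charts. Theorem 1.1 is proved in section 3, and Theorem 1.2 and Corollary 1.1 in section 4.

## 2. Preliminaries

We take $x_0=0$. For a differentiable function $g$ write
$$\Delta_g(x,x'):=g(x')-g(x)-g'(x)(x'-x).$$
A quadratic map and its symmetric bilinear map are denoted by the same letter. Let $C^+\subseteq Y^*$ be the cone of functionals that are nonnegative on $C$. Then $y\ge_C0$ if and only if $\lambda y\ge0$ for all $\lambda\in C^+$. Define
$$\Lambda:=\{\lambda\in C^+:\ \|\lambda A\|\le1\},\qquad |y|:=\max\{\|T^{-1}y\|,\|T^{-1}(-y)\|\},\qquad L:=\{y:\ |y|<+\infty\}.$$
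Since $n<+\infty$, the infimum defining $\|T^{-1}y\|$ is attained when it is finite.

**Lemma 2.1.** *One has $|y|=\sup_{\lambda\in\Lambda}|\lambda y|$. In particular, $L$ is a linear subspace, $|\cdot|$ is a seminorm on $L$, and $|Ad|\le\|d\|$.*

**Proof.** If $Ad\ge_Cy$ and $\lambda\in\Lambda$, then $\lambda y\le\|d\|$. Conversely, let $0<r<\|T^{-1}y\|$. Then $y$ lies outside the convex set $A\overline{\mathbf B(0,r)}-C$, which is closed because the ball is compact. Separation gives $\lambda\in C^+$ with $\lambda y>r\|\lambda A\|$. A suitable positive multiple of $\lambda$ belongs to $\Lambda$ and exceeds $r$ at $y$. Hence $\|T^{-1}y\|=\sup_{\lambda\in\Lambda}\lambda y$, and the lemma follows. □

Replacing $z_1$ by $-z_1$ shows that $\|T^{-1}F^{(k)}(x)\|$ is the supremum of $|F^{(k)}(x)(z_1,\dots,z_k)|$ over $\|z_i\|\le1$.

**Proposition 2.1.** *There are $e\in X$ and a linear map $R:L\to X$ such that*
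$$\|e\|\le n,\qquad\|Ry\|\le\nu|y|\quad\text{for each }y\in L, \tag{2.1}$$
*and*
$$A(e+Ry)\ge_CAd\quad\text{whenever }|y|\le1,\ d\in T^{-1}y,\ \|d\|\le1. \tag{2.2}$$
*Consequently $e+Ry\in T^{-1}y$ whenever $|y|\le1$, and*
$$Ae\ge_C0,\qquad y-ARy\le_C|y|Ae\ \ (y\in L),\qquad y\le_C|y|Ae\ \ (y\in L\cap C). \tag{2.3}$$

The proof uses an exponential measure, as in the definition of the characteristic function of a cone [11].

**Proof.** By Tychonoff's theorem, the pairs $(e,R)$ satisfying (2.1) form a compact set in the topology of pointwise convergence. By the finite intersection property it therefore suffices, given $\lambda_1,\dots,\lambda_m\in C^+$ and $M>0$, to find such a pair with
$$\lambda_iA(e+Ry-d)\ge-\frac{4n}M \tag{2.4}$$
for all $i$ and all $y,d$ as in (2.2).

Define
$$W(x):=\|x\|+M\sum_{i=1}^m\max\{0,-\lambda_iAx\},\qquad \lambda_x:=M\sum_{i:\ \lambda_iAx<0}\lambda_i\in C^+ .$$
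Let $\partial_x\in X^*$ be the derivative of the norm at $x$. It exists almost everywhere and has norm one. Then $W'(x)=\partial_x-\lambda_xA$ almost everywhere. Let $\mathbb E$ denote integration in $x$ against the probability density proportional to $\exp(-W)$. For a Lipschitz function $g$ and $h\in X$, integration by parts gives
$$\mathbb E[g(x)\,\lambda_xAh]=\mathbb E[g(x)\,\partial_xh]-\mathbb E[g'(x)h]. \tag{2.5}$$
Since $W$ is positively homogeneous, integration along rays gives
$$\mathbb E[W\omega]=n\,\mathbb E[\omega] \tag{2.6}$$
for every bounded measurable $\omega$ that is constant on rays. Put
$$e:=\mathbb E[x],\qquad Ry:=-\mathbb E[(\lambda_xy)\,x].$$
Then $\|e\|\le\mathbb E[W]=n$.

Let $|y|\le1$, and let $d\in T^{-1}y$ and $d'\in T^{-1}(-y)$ have norm at most one. Applying (2.5) to the coordinate functions, we obtain
$$e+Ry-d=\mathbb E[\omega(x)x],\qquad\text{where }\ \omega(x):=1-\partial_xd+\lambda_x(Ad-y)\ge0 .$$
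Since $-y\le_CAd'$, (2.5) with $g=1$ yields
$$\mathbb E[\omega]\le2+\mathbb E[\lambda_xA(d+d')]=2+\mathbb E[\partial_x(d+d')]\le4 .$$
As $\lambda_iAx\ge-W(x)/M$, inequality (2.4) now follows from (2.6).

To estimate $Ry$, let $\varphi\in X^*$ have norm one, and put $\varphi_\pm:=\max\{0,\pm\varphi\}$. Then
$$\varphi(Ry)\le\mathbb E[\varphi_+(x)\,\lambda_xAd']+\mathbb E[\varphi_-(x)\,\lambda_xAd].$$
By (2.5) and (2.6), the right-hand side equals
$$\mathbb E[1_{\{\varphi>0\}}\varphi(S_xd')]-\mathbb E[1_{\{\varphi<0\}}\varphi(S_xd)],\qquad\text{where }\ S_xh:=\frac{n\,\partial_xh}{W(x)}\,x-h .$$
Clearly $\|S_x\|\le n+1$. If $X$ is Euclidean, then $S_x$ is symmetric with eigenvalues $-1$ and $n\|x\|/W(x)-1$, so $\|S_x\|\le n-1$. Hence $\|Ry\|\le\nu$. This proves (2.1) and (2.2).

The first assertion of (2.3) is (2.2) with $y=0$ and $d=0$. The second follows from (2.2) by homogeneity and the closedness of $C$. For the third, let $y\in C$ with $|y|\le1$, and take $d\in T^{-1}y$ with $\|d\|\le1$. Then also $d\in T^{-1}0$, so (2.2) gives $Ae\ge_CAd\ge_Cy$. The general case follows by scaling. □

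We shall apply $R$ to functions as follows. Let $N:\mathbf B(0,r)\to Y$ be $C^2$, with $N(0)=0$, $N'(0)=0$ and $|N''(x)(u,v)|\le2b\|u\|\|v\|$. Applying the mean value theorem and Taylor's theorem to $\lambda N$, $\lambda\in\Lambda$, and using Lemma 2.1, we get
$$|(N'(x')-N'(x))h|\le2b\|x'-x\|\|h\|,\qquad|\Delta_N(x,x')|\le b\|x'-x\|^2. \tag{2.7}$$
Thus $N(x)$ and $N'(x)h$ belong to $L$. Moreover, $RN$ is differentiable with derivative $RN'$, and $\operatorname{Lip}(RN')\le2b\nu$.

A $C^1$-function $G$ on a convex open set is $C$-concave if and only if $\Delta_G\le_C0$. For $G=F\circ\Psi^{-1}$ this condition reads
$$\Delta_F(x,x')\le_CF'(x)\Psi'(x)^{-1}\Delta_\Psi(x,x')\quad\text{for all }x,x'\in U. \tag{2.8}$$
The next lemma uses (2.8) as a sufficient condition, and the one after it as a necessary condition.

**Lemma 2.2.** *Let $F$ and $\Psi:\mathbf B(0,r)\to X$ be $C^1$ on $\mathbf B(0,r)$, with $\Psi(0)=0$, $\Psi'(0)=\mathbf I$ and $\operatorname{Lip}(\Psi')\le\ell$. Let $Ae\ge_C0$ and $\sigma,\tau>0$. Suppose that $H:=F-F(0)-A\Psi$ satisfies*
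$$\Delta_H(x,x')\le_C-\sigma\|x'-x\|^2Ae,\qquad H'(x)h\le_C\tau\|x\|\|h\|Ae$$
*for all $x,x'\in\mathbf B(0,r)$ and $h\in X$. If $\ell r\le\frac14$ and $\tau\ell r\le\sigma$, then $\Psi$ is a convexifying chart on $U:=\Psi^{-1}(\mathbf B(0,3r/4))$, and $U\supseteq\mathbf B(0,r/2)$.*

**Proof.** The map $\Psi-\mathbf I$ is $\frac14$-Lipschitz. Hence $\Psi$ is injective, $\|\Psi'(x)^{-1}\|\le\frac43$, and $U\supseteq\mathbf B(0,r/2)$. By the contraction principle, $\Psi(U)=\mathbf B(0,3r/4)$. Since $F=F(0)+A\Psi+H$ and $\|\Delta_\Psi(x,x')\|\le\frac\ell2\|x'-x\|^2$, we have
$$\Delta_F-F'(x)\Psi'(x)^{-1}\Delta_\Psi=\Delta_H-H'(x)\Psi'(x)^{-1}\Delta_\Psi\le_C\Big(-\sigma+\frac23\tau\ell r\Big)\|x'-x\|^2Ae\le_C0 .$$
This is (2.8). □

**Lemma 2.3.** *Let $Y=\mathbb R^m$, $C=\mathbb R^m_+$, and let $f:X\to Y$ be $C^2$ with $f(0)=0$ and $f'(0)=0$. Put*
$$F_\delta(x):=Ax+\delta^2f(x/\delta).$$
*Suppose that there are $r,\ell>0$ such that, for each $\delta>0$, $(F_\delta,C)$ has a convexifying chart $\Psi_\delta$ at $0$ whose domain contains $\mathbf B(0,r)$ and for which $\operatorname{Lip}(\Psi_\delta')\le\ell$. Then there is a $C^1$-map $\psi:X\to X$, with $\psi(0)=0$, $\psi'(0)=0$ and $\operatorname{Lip}(\psi')\le\ell$, such that every component of $A\psi-f$ is convex.*

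**Proof.** On $\mathbf B(0,r/\delta)$ put $\psi_\delta(x):=\delta^{-2}(\Psi_\delta(\delta x)-\delta x)$. These maps and their derivatives vanish at $0$, and $\operatorname{Lip}(\psi_\delta')\le\ell$. By the Arzelà–Ascoli theorem, along some sequence $\delta\to0$ they converge to a map $\psi$, locally uniformly together with their derivatives. Inequality (2.8) at $\delta x,\delta x'$, divided by $\delta^2$, becomes
$$\Delta_f(x,x')\le_C(A+\delta f'(x))(\mathbf I+\delta\psi_\delta'(x))^{-1}\Delta_{\psi_\delta}(x,x').$$
In the limit $\Delta_f\le_C\Delta_{A\psi}$, which is the required convexity. □

The lower bounds use a thin simplicial cone. Choose a unit vector $b_0\in X$ and a norm-one functional $a_0$ with $a_0(b_0)=1$. Given $\epsilon>0$, choose affinely independent points $b_1,\dots,b_n$ of the hyperplane $\{a_0=1\}$ within distance $\epsilon$ of $b_0$. They form a basis of $X$. If $a_1,\dots,a_n$ is the dual basis, then
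$$\sum_{i=1}^na_i=a_0,\qquad\Big\|\sum_{i=1}^nm_ib_i\Big\|\le\Big|\sum_{i=1}^nm_i\Big|+\epsilon\sum_{i=1}^n|m_i|\quad\text{for all }m_i\in\mathbb R. \tag{2.9}$$
For any $k$, we shall take
$$Y=\mathbb R^{n\times k},\qquad C=\mathbb R_+^{n\times k},\qquad(Ax)_{il}=a_i(x). \tag{2.10}$$
In this setting $\sum_im_ib_i\in T^{-1}y$ for $m_i:=\max_ly_{il}$, so (2.9) gives a bound for $\|T^{-1}y\|$.

## 3. Proof of Theorem 1.1

**Proof of assertion (i).** Replacing $F$ by $F(\cdot/\gamma)$, we may assume that $\gamma=1$. Let $q$ satisfy (1.5), let $(e,R)$ be given by Proposition 2.1, and put
$$r:=\frac{\epsilon}{140\,nD^4},\qquad N(x):=F(x)-F(0)-Ax .$$
Since
$$(1-t)^{-3}\le1+6t\quad\text{for }0\le t\le\tfrac16, \tag{3.1}$$
condition (1.2) shows that (2.7) holds on $\mathbf B(0,r)$ with $b=1+\epsilon/2$. Define
$$\Psi(x):=x+RN(x)+(1+\epsilon)q(x)\,e. \tag{3.2}$$
Then $\Psi(0)=0$ and $\Psi'(0)=\mathbf I$. As $|q(u,v)|\le D^2\|u\|\|v\|$, we have
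$$\operatorname{Lip}(\Psi')\le\ell:=2(1+\epsilon)(nD^2+\nu)\le10\,nD^2 .$$
The function $H$ of Lemma 2.2 is $H=(N-ARN)-(1+\epsilon)q\,Ae$. By (2.3) and (2.7),
$$\Delta_H(x,x')\le_C\Big[\big(1+\tfrac\epsilon2\big)\|x'-x\|^2-(1+\epsilon)q(x'-x)\Big]Ae\le_C-\tfrac\epsilon2\|x'-x\|^2Ae$$
and
$$H'(x)h\le_C\big[2+\epsilon+2(1+\epsilon)D^2\big]\|x\|\|h\|Ae\le_C7D^2\|x\|\|h\|Ae .$$
With $\sigma=\epsilon/2$ and $\tau=7D^2$ we have $\ell r\le\frac14$ and $\tau\ell r\le\sigma$. Lemma 2.2 completes the proof. □

**Proof of assertion (ii).** The upper bounds follow from (i). For the lower bounds we construct $n$ groups of constraints that oscillate in disjoint thin tubes. At each point the weak γ-condition sees the oscillation of only one group, whereas a chart has to compensate for all $n$ groups at once.

Put $\beta:=1$ if $X$ is Euclidean and $\beta:=0$ otherwise. In the latter case the terms below that contain an inner product are absent. Let $\kappa$ and $\rho$ have the property in Definition 1.2. Fix $\epsilon\in(0,1)$ and put $\gamma:=1+6\epsilon$. For a sufficiently large integer $k$ there is a $1$-periodic $C^\infty$-function $p$ with
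$$-\epsilon\le p''\le1,\qquad p''=1\ \text{ on }[0,1/k].$$
Indeed, one chooses $p''$ with these properties and mean zero, and integrates twice. Let $Y$, $C$ and $A$ be as in (2.10). Let $\{(x_j,u_j)\}$ be a dense sequence in $X\times X$, and let $\varphi_j$ be norm-one functionals with $\varphi_j(u_j)=\|u_j\|$.

Fix $J\in\mathbb N$. Choose points $x_{ij}$, for $i\le n$ and $j\le J$, such that $\|x_{ij}-x_j\|\le1/J$ and the segments
$$I_{ij}:=[x_{ij}-u_j,\ x_{ij}+u_j]$$
are pairwise disjoint and miss the origin. This can be done one point at a time, because the forbidden positions lie in finitely many affine planes and $n\ge3$. Take $C^\infty$-functions $\chi_{ij}:X\to[0,1]$, equal to $1$ near $I_{ij}$, whose supports are compact, pairwise disjoint, and miss the origin. For $s>0$ define $f:X\to Y$ by
$$f_{il}(x):=-\frac\beta n\langle x,x\rangle+2(1+\beta)s^2\sum_{j=1}^J\chi_{ij}(x)\,p\Big(\frac{\varphi_j(x)}s+\frac lk\Big).$$
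Then $f(0)=0$ and $f'(0)=0$.

We first verify the weak γ-condition. Let $\|u\|,\|v\|\le1$ and $y:=\frac12f''(x)(u,v)$. As $s\to0$, uniformly in $x,u,v$,
$$y_{il}=-\frac\beta n\langle u,v\rangle+(1+\beta)\sum_j\chi_{ij}(x)\,p''\Big(\frac{\varphi_j(x)}s+\frac lk\Big)\varphi_j(u)\varphi_j(v)+O(s).$$
At most one of the numbers $\chi_{ij}(x)$ is nonzero. Hence the numbers $m_i:=\max_ly_{il}$ satisfy $\sum_i|m_i|\le3+O(s)$ and
$$\sum_im_i=-\beta\langle u,v\rangle+(1+\beta)\theta\,\varphi_j(u)\varphi_j(v)+O(s)$$
for some $j$ and some $\theta\in[-\epsilon,1]$. For each such $j$ and $\theta$, the bilinear form on the right has norm at most $1+2\epsilon$. This is clear for $\beta=0$, and for $\beta=1$ its eigenvalues are $-1$ and $2\theta-1$. By (2.9), $\|T^{-1}y\|\le1+5\epsilon+O(s)$.

Fix $s$ so small that this bound is at most $\gamma$. Since $F_\delta''(x)=f''(x/\delta)$, all the functions $F_\delta$ of Lemma 2.3 satisfy (1.2). That lemma gives a map $\psi_J$, with $\operatorname{Lip}(\psi_J')\le2\kappa\gamma$, such that every function $a_i\psi_J-f_{il}$ is convex.

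At each point $x\in I_{ij}$ there is an $l$ with $p''(\varphi_j(x)/s+l/k)=1$. For this $l$,
$$f_{il}''(x)(u_j,u_j)=2c\|u_j\|^2,\qquad\text{where }c:=1+\beta-\frac\beta n .$$
The function $t\mapsto a_i\psi_J(x_{ij}+tu_j)$ has a Lipschitz derivative, and by convexity its second derivative is at least $2c\|u_j\|^2$ almost everywhere on $[-1,1]$. Integrating against $1-|t|$, we obtain
$$a_i\big(\psi_J(x_{ij}+u_j)+\psi_J(x_{ij}-u_j)-2\psi_J(x_{ij})\big)\ge2c\|u_j\|^2. \tag{3.3}$$

Now let $J\to\infty$. By the Arzelà–Ascoli theorem, a subsequence of $\{\psi_J\}$ converges locally uniformly to a map $\psi$ with $\operatorname{Lip}(\psi')\le2\kappa\gamma$. Pass to the limit in (3.3), sum over $i$, and use (2.9) and the density of $\{(x_j,u_j)\}$. This gives
$$a_0\big(\psi(x+u)+\psi(x-u)-2\psi(x)\big)\ge2nc\|u\|^2\quad\text{for all }x,u\in X .$$
Let $g$ be the convolution of $a_0\psi$ with a smooth, compactly supported probability density. It inherits this inequality and the Lipschitz bound on the derivative, so
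$$2nc\|u\|^2\le g''(0)(u,u)\le2\kappa\gamma\|u\|^2\quad\text{for each }u\in X .$$
By the definition of $D$, $\kappa\gamma\ge ncD^2$. Letting $\epsilon\to0$, we obtain $\kappa\ge nD^2$ if $\beta=0$, and $\kappa\ge2n-1$ if $\beta=1$. □

**Remark 3.1.** For Euclidean $X$, Proposition 2.1 gives an affine selection of $T^{-1}$ on $\{|y|\le1\}$ that is bounded by $2n-1$. This bound is optimal. Indeed, a selection $e+Ry$ bounded by $K$ satisfies $\|te+Ry\|\le K\max\{|t|,|y|\}$ and the first two assertions of (2.3). The proof of (i) then gives a chart with $\operatorname{Lip}(\Psi')\le2(1+\epsilon)K\gamma$. By (ii), a bound $K$ that is valid for all $A$ and $C$ is at least $2n-1$.

## 4. Analytic inequalities and the classical Smale α-theory

For an analytic function the main term is a single quadratic map, which can be treated more efficiently. By John's theorem [4], there are an inner product on $X$ with $\langle u,u\rangle\le\|u\|^2$, finitely many vectors $v_j$ with $\|v_j\|=\langle v_j,v_j\rangle=1$, and weights $c_j>0$, such that
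$$\sum_jc_j=n,\qquad u=\sum_jc_j\langle u,v_j\rangle v_j\quad\text{for each }u\in X. \tag{4.1}$$
This inner product is used throughout the section. The following lemma is in the spirit of the dilations built from rank-one decompositions of the identity in [1].

**Lemma 4.1.** *Let $B:X\times X\to Y$ be symmetric and bilinear, with $|B(u,v)|\le\|u\|\|v\|$. Then there is a symmetric bilinear map $Q:X\times X\to X$ such that*
$$\|Q(u,v)\|\le n\|u\|\|v\|\qquad\text{and}\qquad AQ(u,u)\ge_CB(u,u)\quad\text{for all }u,v\in X .$$

**Proof.** Choose $d_{ij}^\pm\in T^{-1}(\pm B(v_i,v_j))$ of norm at most one, and put
$$Q(u,v):=\frac14\sum_{i,j}\sum_\pm c_ic_j\langle u,v_i\pm v_j\rangle\langle v,v_i\pm v_j\rangle\,d_{ij}^\pm .$$
For $v=u$ the coefficients are nonnegative. Hence, by (4.1),
$$AQ(u,u)\ge_C\sum_{i,j}c_ic_j\langle u,v_i\rangle\langle u,v_j\rangle B(v_i,v_j)=B(u,u).$$
Moreover,
$$\frac14\sum_{i,j}\sum_\pm c_ic_j\langle u,v_i\pm v_j\rangle^2=n\langle u,u\rangle\le n\|u\|^2 ,$$
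and the bound on $Q$ follows from the Cauchy–Schwarz inequality. □

The next lemma is a standard type of uncertainty estimate for random bases (compare [3]). We include a proof.

**Lemma 4.2.** *Let $t:=\lfloor n/\ln2n\rfloor$. There are orthonormal bases $\{u_{il}\}_{l=1}^n$, $i=1,\dots,t$, such that*
$$\sum_{i=1}^t\max_l\langle u,u_{il}\rangle^2\le44\langle u,u\rangle\quad\text{for each }u\in X .$$

**Proof.** Choose the bases independently according to Haar measure, and denote the left-hand side by $\mathcal N(u)^2$. Then $\mathcal N$ is a norm. Let $\langle u,u\rangle=1$. The even moments of $\sqrt n\langle u,u_{il}\rangle$ are at most those of a standard Gaussian variable, so the mean of $\exp(n\langle u,u_{il}\rangle^2/4)$ is at most $\sqrt2$. By independence, the mean of $\exp(n\mathcal N(u)^2/4)$ is at most $(\sqrt2\,n)^t\le\exp(n)$. Hence $\mathcal N(u)^2>11$ with probability at most $\exp(-7n/4)$.

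The Euclidean unit sphere has a $\frac12$-net of at most $5^n$ points, and $\ln5<7/4$. So for some choice of the bases, $\mathcal N\le\sqrt{11}$ on the net. It follows that $\mathcal N\le2\sqrt{11}$ on the sphere. □

**Proof of Theorem 1.2.** (i) Assume again that $\gamma=1$, and put $F_k:=F^{(k)}(0)/k!$. For $\lambda\in\Lambda$ and $k\ge2$, the multilinear form $\lambda F_k$ has norm at most one. So the Taylor series of $\lambda F$ converges on $\mathbf B(0,1)$, and by the identity theorem its sum is $\lambda F$. Put
$$N_3(x):=F(x)-F(0)-Ax-F_2(x,x).$$
Taking suprema over $\Lambda$ and using Lemma 2.1, we see that $\sum_{k\ge3}F_kx^k$ converges to $N_3(x)$ in the seminorm $|\cdot|$, and that
$$|N_3''(x)(u,v)|\le2\big[(1-\|x\|)^{-3}-1\big]\|u\|\|v\|\quad\text{for each }x\in\mathbf B(0,1). \tag{4.2}$$
Let $(e,R)$ be given by Proposition 2.1. Then $RN_3(x)=\sum_{k\ge3}RF_kx^k$ is analytic on $\mathbf B(0,1)$, and $\|RF_k\|\le n+1$.

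Let $Q$ be given by Lemma 4.1 for $B=F_2$, let $q$ satisfy (1.5), and put
$$\eta:=\frac\epsilon{2D^2},\qquad r:=\frac{\epsilon}{64\,n^2D^2},\qquad\Psi(x):=x+Q(x)+\eta\,q(x)e+RN_3(x).$$
The quadratic term of $\Psi$ has bilinear norm at most $(1+\epsilon/2)n$. As $\sqrt{n+1}\le n$, it follows that $\gamma(\Psi,0)\le(1+\epsilon)n$. By (3.1) and (4.2), $N_3$ satisfies (2.7) on $\mathbf B(0,r)$ with $b=\eta/2$. On this ball, therefore,
$$\operatorname{Lip}(\Psi')\le2n+\epsilon n+(n+1)\eta\le\ell:=2(1+\epsilon)n\le4n .$$

The function $H$ of Lemma 2.2 is now
$$H=P-\eta\,q\,Ae+(N_3-ARN_3),\qquad\text{where }P:=F_2-AQ .$$
We have $P(u)\le_C0$ and $|P(u)|\le(n+1)\|u\|^2$. The last assertion of (2.3) gives $-P(u)\le_C(n+1)\|u\|^2Ae$. For unit vectors $x$ and $h$ it follows that
$$P'(x)h=\tfrac12\big(P(x+h)-P(x-h)\big)\le_C2(n+1)Ae .$$
Also $\Delta_P(x,x')=P(x'-x)\le_C0$. Combining these facts with (2.3) and (2.7), we get
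$$\Delta_H(x,x')\le_C-\tfrac\eta2\|x'-x\|^2Ae$$
and
$$H'(x)h\le_C\big[2(n+1)+\epsilon+\eta\big]\|x\|\|h\|Ae\le_C4n\|x\|\|h\|Ae .$$
With $\sigma=\eta/2$ and $\tau=4n$ we have $\ell r\le\frac14$ and $\tau\ell r\le16n^2r=\sigma$. Lemma 2.2 now gives (i).

(ii) The upper bound follows from (i). For the lower bounds, let $C=\mathbb R_+^m$ and $F=A+f$, where the components of $f$ are quadratic forms. Suppose that $F$ has a convexifying chart with $\operatorname{Lip}(\Psi')\le2\kappa\gamma$ on some neighborhood of $0$. Since $F_\delta=F$ for all $\delta$, Lemma 2.3 applies. Convolve the resulting map $\psi$ with a smooth, compactly supported probability density, and let $Q$ be half of the second derivative of this convolution at $0$. Convolution changes $f$ only by an affine map, so
$$\|Q(u)\|\le\kappa\gamma\|u\|^2\qquad\text{and}\qquad AQ(u)\ge_Cf(u)\quad\text{for each }u\in X. \tag{4.3}$$
We apply this to two systems. Fix $\epsilon\in(0,1)$.

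First choose norm-one functionals $\varphi_1,\dots,\varphi_m$ with $\max_l\varphi_l(u)^2\ge(1-\epsilon)\|u\|^2$ for all $u$. Let the components of $F$ be $a_0(x)+\varphi_l(x)^2$. Since $b_0\in T^{-1}y$ whenever $\max_ly_l\le1$, condition (1.3) holds with $\gamma=1$. By (4.3),
$$(1-\epsilon)\|u\|^2\le a_0Q(u)\le\kappa\|u\|^2 .$$
Hence $\kappa\ge(1-\epsilon)D^2$.

Next take the bases of Lemma 4.2, and put $u_{il}:=0$ for $t<i\le n$. In the setting (2.10) with $k=n$, let the components of $F$ be
$$a_i(x)+\langle x,u_{il}\rangle^2 .$$
For $\|u\|,\|v\|\le1$, Lemma 4.2 and the Cauchy–Schwarz inequality give
$$\sum_i\max_l|\langle u,u_{il}\rangle\langle v,u_{il}\rangle|\le44 .$$
So, by (2.9), condition (1.3) holds with $\gamma=44(1+\epsilon)$. By (4.3), every quadratic form $a_iQ$ is nonnegative, and $a_iQ(u_{il})\ge1$ for $i\le t$ and all $l$. Thus $a_iQ$ has trace at least $n$ for each $i\le t$. Using (2.9) and (4.1), we conclude that
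$$tn\le\operatorname{tr}(a_0Q)=\sum_jc_j\,a_0Q(v_j)\le n\kappa\gamma .$$
Hence $\kappa\ge t/(44(1+\epsilon))$. Since $t\ge n/(2\ln2n)$ and $\epsilon$ is arbitrary, (ii) follows. □

For the corollary we use the theorem of Wang and Han [13], in the form given by [6, Theorem 1.2] with $C=\{0\}$. Let $\Phi$ be analytic with $\Phi'(x_0)$ invertible, and put
$$\xi:=\|\Phi'(x_0)^{-1}\Phi(x_0)\|,\qquad\alpha:=\xi\,\gamma(\Phi,x_0),\qquad r^*:=\frac{2\xi}{1+\alpha+\sqrt{(1+\alpha)^2-8\alpha}} .$$
If $\alpha\le(13-3\sqrt{17})/4$ and the domain of $\Phi$ contains $\overline{\mathbf B(x_0,r^*)}$, then $x_0$ is an approximate zero of $\Phi$, and the Newton sequence converges to a zero in that ball.

**Proof of Corollary 1.1.** Let $\gamma=1$. By (4.2), $F$ satisfies (1.2); this is also [6, Proposition 4.1]. The seminorm $|\cdot|$ does not change when $C$ is replaced by $-C$. We may therefore take for $\Psi$ the map (3.2) constructed for $(F,-C)$ with $\epsilon=1$ and $r=1/(140\,nD^4)$. As in the preceding proof,
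$$\Psi(x)=x+2q(x)e+\sum_{k\ge2}RF_kx^k$$
is analytic on $\mathbf B(0,1)$, and $\gamma(\Psi,0)\le2nD^2+n+1\le4nD^2$.

For $\Phi:=\Psi-d$ we have $\xi=\|d\|$ and $\alpha\le1/50$, so $r^*\le1.1\|d\|<r$. Hence $0$ is an approximate zero of $\Phi$, and the Newton sequence converges to a point $x^*\in\mathbf B(0,r)$ with $\Psi(x^*)=d$. Since $\|d\|<3r/4$, the point $x^*$ lies in the domain $U$ of the chart. The function $G:=F\circ(\Psi|_U)^{-1}$ is $(-C)$-concave, and therefore
$$F(x^*)=G(d)\ge_CG(0)+G'(0)d=F(0)+Ad\ge_Cy .\qquad\square$$
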